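# Variance-Dependent Dynamic Regret for Contextual Bandits with Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with $K$ actions in which the mean loss function drifts inside an arbitrary finite class $\mathcal F$. Let $V$ be the total drift and $\Lambda$ the total noise variance over $T$ steps. We show that the minimax dynamic regret is, up to logarithmic factors,
$$\sqrt[3]{K\Lambda VT\ln|\mathcal F|}+\sqrt{K(1+V)T\ln|\mathcal F|}.$$
Earlier bounds for general classes grow as $V^{1/3}T^{2/3}$ however small the noise is. In stationary problems, low variance is known to help only when $\mathcal F$ has small eluder dimension. Under drift it helps for every class, even with adversarial contexts and hidden variances. One of our algorithms knows $V$, tolerates an adaptive adversary, and pays only for the variance of the actions it plays. A second knows neither $V$ nor $\Lambda$ and attains the rate against oblivious adversaries. We prove matching lower bounds, and show that a learner that does not know $V$ cannot pay only for the variance it plays.

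## 1 Introduction

A system that recommends items or sets prices sees some side information, takes an action, and learns the outcome of that action only. The contextual bandit problem models this, with a class $\mathcal F$ of candidate functions for the mean loss. Two different things can make an observed loss disagree with a prediction. The observation may be noisy, or the mean may have changed.

Worst-case analyses take the noise to be as large as possible. Against a comparator that plays the best action at every step, they give a regret of order $V^{1/3}T^{2/3}$, where $V$ is the total drift of the means [5]. Wei, Hong and Lu [17] separated the two effects for multi-armed bandits by giving the total variance $\Lambda$ its own budget. They found the rate $\sqrt[3]{\Lambda VT}+\sqrt{VT}$. The second term survives without noise, because a learner must keep revisiting bad actions to see whether they have improved.

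There is reason to doubt that this extends to general contextual bandits. In the stationary case, some small classes force regret $\sqrt{KT}$ with no noise at all, so variance-dependent bounds need a structural assumption such as small eluder dimension [11]. Is such an assumption also needed under drift? If it is not, what is the optimal regret, and must the learner know $V$ and $\Lambda$ to reach it?

**Related Works.** For general policy classes, Luo et al. [12] studied dynamic regret under switches and drift. Chen et al. [7] obtained about $\min\{\sqrt{\Gamma T},\,V^{1/3}T^{2/3}+\sqrt T\}$, where $\Gamma$ counts stationary periods, without knowing $\Gamma$ or $V$. Wei and Luo [18] gave a black-box reduction with the same rates. These parameter-free results assume random contexts and count changes in their distribution as non-stationarity. None of these bounds improves when $\Lambda$ is small.

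Wang et al. [16] brought the variance budget to linear contextual bandits. With observed variances they obtain about $(V\Lambda)^{1/4}\sqrt T+V^{1/3}T^{2/3}$, and they leave the gap to the lower bound of [17] open. More recently, Hu et al. [10] obtained $V^{1/3}T^{2/3}$ for linear bandits with changing action sets, and Zhang [21] sharpened the variance-dependent bounds for bandits without contexts. For general classes, variance-dependent bounds have been studied in stationary environments [11, 13], where they involve the eluder dimension. We know of no such bound under drift.

**Our Results.** We show that the rate of [17] holds for every function class, with $K\ln|\mathcal F|$ as the only measure of complexity. For example, when $V$ is constant and $\Lambda\le\sqrt T$, the regret falls from $T^{2/3}$ to $\sqrt T$. For linear models with finitely many actions, this closes the gap of [16] in $\Lambda$, $V$ and $T$.

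The starting point is the observation of [17] that drift already forces the learner to spend $\sqrt{VT}$ on monitoring. Once this much exploration is paid for, the loss estimates need not be valid confidence bounds at every step. They only need to be optimistic most of the time, and we construct such estimates for any class.

This gives an algorithm for known $V$ (Theorem 3.1). We then remove all prior knowledge by auditing the estimates at random times (Theorem 3.2). Section 4 proves the lower bounds, and Appendix A compares the results. Our aim is the statistical rate: the algorithms enumerate $\mathcal F$, so unlike those of [7, 18] they are not oracle-efficient.

## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$ and $y_+=\max\{y,0\}$. Let $K\ge2$ and $T\ge8$, and let $\mathcal F$ be a known finite set of functions $\mathcal X\times[K]\to[0,1]$. Put
$$H=\ln(|\mathcal F|T^5),\qquad L=\lceil\log_2T\rceil+1 .$$
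The notation $\tilde O(\cdot)$ hides powers of $\ln(KT)$.

At step $t$ the environment picks a context $x_t$ and a function $f_t$. For each action $a$ it also picks a loss distribution on $[0,1]$ with mean $\mu_{t,a}=f_t(x_t,a)$ and variance $\sigma_{t,a}^2$. The learner sees $x_t$, plays $a_t$, and observes only a fresh draw $\ell_t$ from the distribution of $a_t$. An *adaptive* environment makes its choices knowing the past, and an *oblivious* one makes them in advance. The regret is
$$\mathbb E\sum_{t=1}^T\Big(\mu_{t,a_t}-\min_a\mu_{t,a}\Big).$$

We assume that each $f_t$ is within $T^{-1/2}$ of some member of $\mathcal F$ in the supremum norm. So $\mathcal F$ may also be a cover of an infinite class. A bounded class that is Lipschitz in $d$ bounded parameters has $H=O(d\ln T)$.

The environment is described by
$$\Gamma=1+\sum_{t=2}^T\mathbb 1\{f_t\ne f_{t-1}\},\qquad V=\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty,$$
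$$\Lambda=\sum_{t=1}^T\max_a\sigma_{t,a}^2,\qquad \Lambda^\circ=\mathbb E\sum_{t=1}^T\sigma_{t,a_t}^2 .$$
We call $\Lambda^\circ$ the *played variance*. For adaptive environments, $\Gamma$ and $V$ denote almost sure upper bounds. The contexts are unrestricted.

Let $\mathcal E$ be the set of powers of two in $[T^{-1/2},1]$, which we call *scales*. It has at most $\min\{L,T/2\}$ elements.

**Lemma 2.1.** *For each $\epsilon\in\mathcal E$, the steps can be split into $N_\epsilon\le\min\{\Gamma,1+V/\epsilon\}$ intervals, called $\epsilon$-segments. Each has a representative $g\in\mathcal F$ with $\|f_t-g\|_\infty\le2\epsilon$ throughout the segment.*

*Proof.* Open a new segment whenever $f_t$ is more than $\epsilon$ away from the first function of the current segment. Each opening uses a switch and more than $\epsilon$ of drift. Take $g$ nearest to the first function. ∎

In particular, for every $\eta>0$,
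$$\frac{\epsilon N_\epsilon}{\eta+\epsilon}\le\min\{\Gamma,\,1+V/\eta\}.\tag{1}$$

We also use the following form of Markov's inequality.

**Fact 2.2.** *If nonnegative variables $X_1,\dots,X_n$ each have conditional mean at most $1$ given the past, then $\sum_t\ln X_t\le H$ with probability at least $1-e^{-H}$.*

## 3 Algorithms

Subsection 3.1 describes a base algorithm whose only input is a regret budget $R$, and tunes $R$ when $V$ is known. Subsection 3.2 finds $R$ without prior knowledge.

### 3.1 Parameter-Dependent Algorithm

The usual reduction to regression [8] bounds the regret by about $\sqrt{KTE}$, where $E$ is the total squared error of the loss estimates. This is not enough here. If the noise is concentrated on $\Lambda$ steps, $E$ can be forced to be of order $V^{2/3}\Lambda^{1/3}$ [4], and the resulting bound misses our target by a factor $(T/\Lambda)^{1/6}$.

We therefore treat the two directions of error differently. An estimate that is too high can hide a good action, so these errors must be small in the squared sense. An estimate that is too low costs only its size, and only when the action is played. We will move the effect of the noise into errors of this second kind.

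There is one expert for each pair $(g,\epsilon)\in\mathcal F\times\mathcal E$. It bets that an estimate $m$ is too high when $m$ exceeds the value of $g$ by a few multiples of $\epsilon$. Given a rate $\eta_t\in(0,1]$, the fraction of its weight that it stakes is
$$b_{t,g,\epsilon}(a,m)=\frac{\eta_t+\epsilon}{16}\,\min\Big\{1,\Big(\frac{m-g(x_t,a)}{\epsilon}-3\Big)_+\Big\}.$$
The estimate for action $a$ is the largest value that attracts a total stake of at most one:
$$m_{t,a}=\max\Big\{m\in[0,1]:\ \sum_{g,\epsilon}W_{t,g,\epsilon}\,b_{t,g,\epsilon}(a,m)\le1\Big\}.\tag{2}$$
The sum is continuous, nondecreasing and piecewise linear in $m$, and it vanishes at $m=0$. So $m_{t,a}$ exists and can be computed exactly.

> **Algorithm 1** (budget $R\ge1$)
>
> Set $\rho=R/T$, $Q_0=0$, and every weight $W_{1,g,\epsilon}$ to $w_0=1/(|\mathcal F|T^2)$. At step $t$:
>
> 1. Set $\eta_t=R/(R+Q_{t-1})$. Compute the estimates (2) and the gaps $\Delta_{t,a}=m_{t,a}-\min_{a'}m_{t,a'}$.
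> 2. Draw $\tilde a_t$ uniformly from $[K]$ and $U_t$ uniformly from $[0,1]$. Play $a_t=\tilde a_t$ if $U_t\Delta_{t,\tilde a_t}\le\rho$. Otherwise play the greedy action, which is the first minimizer of $m_{t,a}$.
> 3. Set $r_t=m_{t,a_t}-\ell_t$, $\;Q_t=Q_{t-1}+r_t^2$ and $z_t=r_t+\eta_tr_t^2$.
> 4. Update $W_{t+1,g,\epsilon}=W_{t,g,\epsilon}\big(1+b_{t,g,\epsilon}(a_t,m_{t,a_t})\,z_t\big)+w_0$.

The important term is $\eta_tr_t^2$. A multiplicative bettor normally loses a second-order amount to noise, and this term refunds it. A correct expert can then correct the estimates quickly whatever the variance is. The refund biases the estimates downward, by $\tilde O(R)$ in total.

Like the full-information algorithm of [17], this combines a second-order Prod update [6], experts that can start at any time, and a one-dimensional implicit equation. Adding $w_0$ is a form of fixed share [9]. Choosing a forecast to balance the bets comes from defensive forecasting [15], and the fixed opposing stake resembles the asymmetric Prod of [14]. Step 2 is a version of inverse gap weighting [1, 8]. A different way to bias regression toward optimism appears in [20].

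When $V$ is known, we start with $R=\sqrt{KH(1+V)T}$. Whenever the current run reaches $Q_t>R^3/(KHVT)$, we double $R$ and restart Algorithm 1. For $V=0$ there are no restarts. Appendix B proves the following.

**Theorem 3.1.** *Against any adaptive environment with drift at most $V$, this procedure has regret*
$$\tilde O\Big(\sqrt[3]{KH\Lambda^\circ VT}+\sqrt{KH(1+V)T}\Big).$$

### 3.2 Parameter-Free Algorithm

If the budget is too small, the estimates may stay too high on good actions without the learner noticing. A short change can be told apart from noise only by sampling densely while it lasts. As in the replay schemes of [3, 7, 18], we therefore explore in random bursts of all lengths.

Two features are specific to our problem. First, the bursts never update the estimates. This keeps the estimates independent of the burst schedule, which lets us handle arbitrary contexts. Second, one detected change does not cause a restart, since with little noise even harmless changes are detectable. We add up the evidence and compare it with the budget.

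A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[2^{L-1}]$. Each step lies in $L$ of them.

> **Algorithm 2**
>
> Start with $R=\sqrt{KHT}$. At the start of each epoch, create a fresh copy of Algorithm 1 with budget $R$, and draw an independent uniform $U_J\in[0,1]$ for each dyadic interval $J$. At each step, toss a fair coin.
>
> - *Learning step.* Run one step of the copy.
> - *Audit step.* Run lines 1 and 2 of the copy with $U_t=\min_{J\ni t}U_J$. Record $r_t=m_{t,a_t}-\ell_t$, but leave the copy unchanged. Call the step a *probe* if $U_t\Delta_{t,\tilde a_t}\le\rho$.
>
> When test (3) fires, double $R$ and begin a new epoch.

A pair $(g,\epsilon)$ *flags* step $t$ if some action has $\Delta_{t,a}\le16\epsilon$ and $m_{t,a}-g(x_t,a)\ge6\epsilon$. The first such action is the *flagged action*. For an interval $I$ and $\lambda\in\{\epsilon'/64:\epsilon'\in\mathcal E\}$, let
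$$Z(I,g,\epsilon,\lambda)=\sum_t\big(r_t-\epsilon-\lambda r_t^2\big)-\frac H\lambda,$$
where the sum is over the probes in $I$ that played the action flagged by $(g,\epsilon)$. The test fires if, for some scale $\epsilon$, there are disjoint intervals $I_i$ in the elapsed part of the epoch and choices $g_i,\lambda_i$ with
$$\epsilon\sum_iZ(I_i,g_i,\epsilon,\lambda_i)>\theta,\qquad\text{where }\theta=\frac{R^2}{KT}.\tag{3}$$
Dynamic programming evaluates this in time polynomial in $|\mathcal F|$, $K$ and $T$. Appendix C proves the following.

**Theorem 3.2.** *Against any oblivious environment, Algorithm 2 has regret $\tilde O(R_*)$, where*
$$R_*=\min\Big\{\sqrt{KH\Gamma T},\ \sqrt[3]{KH\Lambda VT}+\sqrt{KH(1+V)T}\Big\}.$$

## 4 Lower Bounds

All environments in this section are oblivious and have $f_t\in\mathcal F$. The first two results use classes of size at most $(KT)^S$ for an integer $S\ge1$, so that $H=\tilde O(S)$. They show that each of the two rates in Theorem 3.2 is optimal for classes of a given size, up to powers of $\ln(KT)$. Steps left over by rounding repeat the last function and are ignored.

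### 4.1 Switching Distributions

We hide a good action where the learner rarely looks. Wei, Hong and Lu [17] hide it in time, and [11, 19] hide it among contexts. We use independent copies of the latter construction.

**Theorem 4.1.** *If $KS\Gamma\le T$, there is a class of size at most $(KT)^S$ on which every algorithm has regret $\Omega(\sqrt{KS\Gamma T})$ in some noise-free environment with at most $\Gamma-1$ switches.*

*Proof.* Let $m=\lfloor T/(S\Gamma)\rfloor\ge K$, $B=2\lfloor\sqrt{m/K}\rfloor$, $n=\lfloor m/B\rfloor$ and $M=(K-1)B$. Both $n$ and $M/2$ are at least $\sqrt{Km}/4$.

The contexts are pairs $(i,j)\in[S]\times[B]$, and action $K$ always has loss $1/2$. For each $i$, a function in the class chooses one hidden pair $(j,a)$ with $a<K$ and gives it loss $0$. All other losses are $1$. The class has $M^S$ members.

We use $\Gamma$ intervals, each with an independent uniformly drawn function. An interval has $S$ phases, and phase $i$ shows each context $(i,j)$ exactly $n$ times.

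Fix a phase, the history before it, and the learner's random bits. Consider the imaginary run of this phase in which every action $a<K$ has loss $1$. The real run agrees with it until the hidden pair is tried.

- If the imaginary run tries fewer than $M/2$ distinct pairs, then with probability at least $1/2$ the hidden pair is never tried. The regret is then at least $n/2$.
- Otherwise, with probability $1/2$ the hidden pair is not among the first $M/2$ pairs tried. Each of those costs at least $1/2$.

So each of the $S\Gamma$ phases costs at least $\sqrt{Km}/16$ in expectation. ∎

### 4.2 Drifting Distributions

**Theorem 4.2.** *If $KS(1+V)\le T$ and $\Lambda\le T$, there is a class of size at most $(KT)^S$ on which every algorithm has regret*
$$\Omega\Big(\sqrt[3]{KS\Lambda VT}+\sqrt{KS(1+V)T}\Big)$$
*in some environment with drift at most $V$ and variance at most $\Lambda$.*

*Proof.* Theorem 4.1 with $\Gamma=1+\lfloor V\rfloor$ gives the second term. So let $R=\sqrt[3]{KS\Lambda VT}$ and assume $R^2\ge KS(1+V)T$. Then $R\ge KSV$. Also $R^3\le KSVT^2\le R^2VT$, so $R\le VT$. Hence $n=\lfloor R/(SV)\rfloor$ lies in $[K,T/S]$.

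We use rescaled Bernoulli losses, as in [17]. Put $h=\sqrt{\Lambda/T}$ and $\delta=\frac18\sqrt{K/n}$. There are $S$ contexts, and a function chooses one best action for each. The best action has loss $h\cdot\mathrm{Ber}(\frac12-\delta)$, and the others have loss $h\cdot\mathrm{Ber}(\frac12)$. Since $R/(2SV)\le n\le R/(SV)$,
$$\frac{R}{8T}\le h\delta\le\frac{\sqrt2\,R}{8T}.$$
We use $N=\lfloor T/(Sn)\rfloor$ intervals with independent uniformly drawn functions. Each interval shows each context for a phase of $n$ steps. The variance is at most $Th^2=\Lambda$, and the drift is at most $Nh\delta\le(2TV/R)h\delta\le V$.

Within a phase we follow [2]. Condition on the past, and let $n_a$ be the expected number of plays of $a$ if all actions had loss $h\cdot\mathrm{Ber}(\frac12)$. The KL divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12-\delta)$ is at most $4\delta^2$. By Pinsker's inequality, when $a$ is best it is played at most $n_a+n\sqrt{2\delta^2n_a}$ times in expectation. The average of this over $a$ is at most
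$$n/K+n\sqrt{2\delta^2n/K}\le3n/4.$$
The total regret is therefore at least $NSn\cdot h\delta/4\ge Th\delta/8\ge R/64$. ∎

### 4.3 Played Variance with Unknown Drift

Theorem 3.1 involves $\Lambda^\circ$, while Theorem 3.2 involves the larger quantity $\Lambda$. This difference cannot be removed.

**Theorem 4.3.** *Fix $0\le\alpha<1/6$. For infinitely many $T$ there is a class with $K=2$ and $|\mathcal F|\le T$ with the following property. Any algorithm with regret at most $T^{1/2+\alpha}$ in all stationary environments has, in some environment with $V\le1$, regret $\Omega(T^{2/3})$ and played variance $O(T^{5/6+\alpha})$.*

For these values the bound of Theorem 3.1 is $\tilde O(T^{11/18+\alpha/3})$, which is polynomially smaller than $T^{2/3}$. So no single algorithm satisfies that bound for all $V$.

*Proof.* Let $n=2^k$ with $k$ even, $T=n^{3/2}$ and $\epsilon=1/(8\sqrt n)$. There are $\sqrt n$ blocks, each showing every context $x\in\{0,1\}^k$ once. Action 1 has the constant loss $1/2$. Action 2 has a Bernoulli loss, with mean $\frac12+\epsilon$ under $g_0$ and mean $\frac12+\epsilon+2\epsilon(-1)^{\langle w,x\rangle}$ under $g_w$, for nonzero $w\in\{0,1\}^k$.

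Under the stationary function $g_0$, the algorithm plays action 2 at most $T^{1/2+\alpha}/\epsilon=8T^{5/6+\alpha}$ times in expectation.

Now draw an independent uniform $w\ne0$ for each block. Let $\kappa=4\epsilon^2/(\frac14-\epsilon^2)\le1/(2n)$. The $\chi^2$ divergence of all $n$ losses of action 2 in a block, relative to $g_0$, satisfies
$$1+\chi^2=\mathbb E_{w,w'}\prod_x\Big(1+\kappa(-1)^{\langle w+w',x\rangle}\Big),$$
where $w'$ is an independent copy of $w$. The product equals $(1-\kappa^2)^{n/2}\le1$ if $w\neq w'$, and is at most $2$ if $w=w'$. So $\chi^2\le1/(n-1)$. Over all blocks, the KL divergence is at most $\sqrt n/(n-1)$, and the total variation distance is at most $n^{-1/4}=T^{-1/6}$.

Hence, for some fixed choice of the vectors $w$, action 2 is played at most $9T^{5/6+\alpha}$ times in expectation. This bounds $\Lambda^\circ$. The drift is at most $4\epsilon\sqrt n\le1$. Action 2 is better by $\epsilon$ on half of the steps, so the regret is at least $\epsilon(T/2-9T^{5/6+\alpha})=\Omega(T^{2/3})$. ∎

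## Appendix A. Comparison of Regret Bounds

The table shows the dependence on $\Lambda$, $V\ge1$ and $T$ only.

| Source | Model | Learner is given | Regret |
|---|---|---|---|
| [17] | no contexts | $V,\Lambda$ | $(\Lambda VT)^{1/3}+\sqrt{VT}$ |
| [16] | linear | $V,\Lambda$, each variance | $(\Lambda V)^{1/4}\sqrt T+V^{1/3}T^{2/3}$ |
| [16] | linear | nothing | $(\Lambda^2VT^2)^{1/5}+V^{1/3}T^{2/3}+T^{7/10}$ |
| [7, 18] | general, random contexts | nothing | $V^{1/3}T^{2/3}$ |
| Theorem 3.1 | general, adaptive | $V$ | $(\Lambda^\circ VT)^{1/3}+\sqrt{VT}$ |
| Theorem 3.2 | general, oblivious | nothing | $(\Lambda VT)^{1/3}+\sqrt{VT}$ |

The bounds of [16] allow infinitely many actions, and that of [7] does not require a model of the mean loss.

## Appendix B. Proof of Theorem 3.1

For a run of Algorithm 1, define
$$d_t=m_{t,a_t}-\mu_{t,a_t},\qquad D_t=\sum_{s\le t}(d_s)_+^2,\qquad e_t=\Big(\min_am_{t,a}-\min_a\mu_{t,a}\Big)_+ .$$
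Given everything before the draw of $\ell_t$, the residual $r_t\in[-1,1]$ has mean $d_t$ and second moment $d_t^2+\sigma_{t,a_t}^2$.

The next two lemmas hold for every budget $R\ge1$, every adaptive environment and every stopping time $\tau\le T$. We prove them in Subsections B.1 and B.2. Let $c_0=1000$.

**Lemma B.1.**

(i) *For every $t$, we always have $-\sum_{s\le t}r_s\le3RL$.*

(ii) $\mathbb ED_\tau\le c_0LH\min\{\Gamma,\ 1+V+V\,\mathbb E[Q_{\tau-1}]/R\}$.

**Lemma B.2.**

(a) *The regret up to $\tau$ is at most $4RL+\mathbb E\sum_{t\le\tau}e_t$.*

(b) $\mathbb E\sum_{t\le\tau}e_t\le R+(KT/R)\,\mathbb ED_\tau$.

(c) $\mathbb EQ_\tau\le\mathbb E\sum_{t\le\tau}\sigma_{t,a_t}^2+5RL+2(T/R)\,\mathbb ED_\tau$.

Let $R_0=\sqrt{KH(1+V)T}$. Condition on the start of a run with budget $R\ge R_0$, and let $\tau$ be its length. By the restart rule, $VQ_{\tau-1}/R\le R^2/(KHT)$. We also have $1+V\le R^2/(KHT)$. So Lemma B.1 gives $\mathbb ED_\tau\le2c_0LR^2/(KT)$. By Lemma B.2, the run has regret $O(LR)$, and $\mathbb EQ_\tau$ exceeds its played variance by $O(LR)$.

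Let $\hat R$ be the last budget, which is bounded, and let $y=\mathbb E\hat R$. The budgets sum to at most $2\hat R$. Hence the total regret is $O(Ly)$, and the sum $Q$ of $r_t^2$ over all runs satisfies $\mathbb EQ\le\Lambda^\circ+O(Ly)$.

The restart rule gives $\hat R\le R_0+2\sqrt[3]{KHVTQ}$. By Jensen's inequality and $KHVT\le R_0^2$,
$$y\le R_0+2\sqrt[3]{KHVT\Lambda^\circ}+O\Big(\sqrt[3]{R_0^2Ly}\Big).$$
Therefore $y=O\big(\sqrt L\,R_0+\sqrt[3]{KHVT\Lambda^\circ}\big)$, which proves the theorem. ∎

### B.1 Proof of Lemma B.1

Write $b_{t,g,\epsilon}$ for the stake on the played action. If $m_{t,a_t}<1$, the total stake in (2) is exactly $1$. If $m_{t,a_t}=1$, the total stake is at most $1$ and $z_t\ge0$. In both cases $\sum_{g,\epsilon}W_{t,g,\epsilon}b_{t,g,\epsilon}z_t\le z_t$.

Stakes are at most $1/8$ and $|z_t|\le2|r_t|\le2$, so all weights stay positive. The initial weights and all the added copies of $w_0$ sum to at most $1$. Therefore
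$$0\le\sum_{g,\epsilon}W_{t+1,g,\epsilon}\le1+\sum_{s\le t}z_s\le T^2.\tag{4}$$

For (i), inequality (4) gives $-\sum_{s\le t}r_s\le1+\sum_{s\le t}\eta_sr_s^2$. Since $r_s^2\le1\le R$,
$$\sum_{s\le t}\eta_sr_s^2\le2R\sum_{s\le t}\frac{r_s^2}{R+Q_s}\le2R\ln(1+T)\le2RL .$$
This proves (i).

For (ii), fix an expert and drop it from the notation. For any interval $I=[s,s']$ we have $W_{s'+1}\ge w_0\prod_{t\in I}(1+b_tz_t)$. So (4) implies
$$\sum_{t\in I}\ln(1+b_tz_t)\le H.\tag{5}$$

Let $b'_t=b_t$ if $|g(x_t,a_t)-\mu_{t,a_t}|\le2\epsilon$, and $b'_t=0$ otherwise. This quantity is determined before $\ell_t$ is drawn, and $b'_t>0$ implies $d_t\ge\epsilon$. Let $\mathbb E_t$ average over $\ell_t$. We use $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$, and then $8b'_t\le(\eta_t+\epsilon)/2$:
$$\mathbb E_t\frac1{1+b'_tz_t}\le1-b'_td_t+b'_t(8b'_t-\eta_t)\,\mathbb E_tr_t^2\le1-b'_td_t+\frac{b'_t\epsilon}2\le e^{-b'_td_t/2}.$$

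Apply Fact 2.2 to $e^{b'_td_t/2}/(1+b'_tz_t)$, and take a union bound over the at most $|\mathcal F|T^3$ choices of expert and interval. With probability at least $1-1/T$, all of them satisfy
$$\frac12\sum_{t\in I}b'_td_t\le H+\sum_{t\in I}\ln(1+b'_tz_t).\tag{6}$$

Assume this event. Let $I$ be the part of an $\epsilon$-segment up to time $\tau$, and let $g$ be its representative. For the expert $(g,\epsilon)$ we have $b'_t=b_t$ on $I$, so (5) and (6) give $\sum_{t\in I}b_td_t\le4H$. Every term is nonnegative. If $d_t\ge6\epsilon$, then $b_t=(\eta_t+\epsilon)/16\ge(\eta_\tau+\epsilon)/16$. Summing over segments and using (1),
$$\sum_{t\le\tau}d_t^2\,\mathbb 1\{6\epsilon\le d_t<12\epsilon\}\le12\epsilon N_\epsilon\frac{64H}{\eta_\tau+\epsilon}\le768H\min\{\Gamma,1+V/\eta_\tau\}.$$

There are at most $L$ scales. A positive $d_t$ that lies in none of these ranges is below $12/\sqrt T$, so such steps add at most $144$ to $D_\tau$. The failure event adds at most $1$ in expectation. Substituting $1/\eta_\tau=1+Q_{\tau-1}/R$ and taking expectations proves (ii). ∎

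### B.2 Proof of Lemma B.2

Action $a$ is played with probability
$$p_{t,a}\ge\frac1K\min\{1,\rho/\Delta_{t,a}\},\tag{7}$$
with equality unless $a$ is greedy. Hence $\sum_ap_{t,a}\Delta_{t,a}\le\rho$. By Lemma B.1(i) and optional stopping,
$$\mathbb E\sum_{t\le\tau}(-d_t)\le3RL.\tag{8}$$

(a) The regret at step $t$ is at most $-d_t+\Delta_{t,a_t}+e_t$. Sum over $t\le\tau$, and use (8) and $\rho T=R$.

(b) Suppose $e_t>\rho$, and let $a^*$ be a best action. Its error is $d^*=m_{t,a^*}-\mu_{t,a^*}=\Delta_{t,a^*}+e_t$. By (7), $p_{t,a^*}\ge\rho/(Kd^*)$, so $e_t\le d^*\le(K/\rho)\,p_{t,a^*}(d^*)^2$. Thus at every step
$$e_t\le\rho+\frac K\rho\sum_ap_{t,a}(m_{t,a}-\mu_{t,a})_+^2 .$$
Summing and taking expectations gives (b).

(c) We have $d_t^2\le|d_t|=-d_t+2(d_t)_+$ and $(d_t)_+\le\rho+(d_t)_+^2/\rho$. Combine these with $\mathbb E_tr_t^2=\sigma_{t,a_t}^2+d_t^2$ and (8). ∎

## Appendix C. Proof of Theorem 3.2

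We may assume $R_*\le T$. Condition on the start of an epoch with budget $R$. The remaining steps form an oblivious environment whose parameters are no larger than $\Gamma$, $V$ and $\Lambda$. We prove the next two lemmas in Subsections C.1 and C.2.

**Lemma C.1.** *If $R\ge300L^2R_*$, the test fires with probability at most $1/4$.*

**Lemma C.2.** *The expected regret of the epoch is $O(L^3\bar R)$, where $\bar R=\max\{R,R_*\}$.*

There are $O(L)$ epochs with $R<300L^2R_*$, and by Lemma C.2 they cost $O(L^5R_*)$ together. After that, each new epoch doubles the budget, while Lemma C.1 divides the probability of reaching it by at least four. These epochs also cost $O(L^5R_*)$, which proves the theorem. ∎

Both lemmas use the following preparation. The definition of $R_*$ gives
$$KH\min\{\Gamma,\ 1+V+V\Lambda/R_*\}\le2R_*^2/T.\tag{9}$$

For the analysis, let the epoch continue to time $T$ even if the test fires. Let $\mathcal G_t$ be generated by the coins up to time $t$ and by the draws and losses of the learning steps up to time $t$. The estimates $m_{t,a}$ are $\mathcal G_{t-1}$-measurable. Because the environment is oblivious and audits do not update the copy, the variables $U_J$ are independent of $\mathcal G_T$.

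On an audit step, $U_t$ is the minimum of $L$ independent uniform variables. So, given $\mathcal G_{t-1}$, a non-greedy action is played with probability between $p_{t,a}$ and $Lp_{t,a}$. The greedy action is then played with probability at most $p_{t,a}$. It follows that for every nonnegative $\mathcal G_{t-1}$-measurable function $h_t$,
$$\mathbb E\big[\mathbb 1\{t\text{ is an audit step}\}\,h_t(a_t)\big]\le L\,\mathbb E\big[\mathbb 1\{t\text{ is a learning step}\}\,h_t(a_t)\big].\tag{10}$$

Finally, given the coins, the copy faces a fixed subsequence of the environment. Its parameters are again at most $\Gamma$, $V$ and $\Lambda$, so Lemmas B.1 and B.2 apply to it.

### C.1 Proof of Lemma C.1

Let $D$ be the sum of $(d_t)_+^2$ over all learning steps. We claim that
$$\mathbb ED\le24c_0L^2R_*^2/(KT).\tag{11}$$
If $R_*=\sqrt{KH\Gamma T}$, this follows directly from Lemma B.1(ii). Otherwise, Lemmas B.1(ii) and B.2(c) give
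$$\mathbb ED\le c_0LH\Big(1+6LV+\frac{V\Lambda}R\Big)+\frac{2c_0LHVT}{R^2}\,\mathbb ED .$$
In this case $R_*^2\ge KH(1+V)T$ and $R_*^3\ge KH\Lambda VT$. So the last coefficient is at most $1/2$, and rearranging gives (11).

Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, we have $\mathbb E_t\exp(\lambda r_t-\lambda^2r_t^2-\lambda d_t)\le1$. Whether a step enters the sum defining $Z$ is decided before its loss is drawn. Apply Fact 2.2 with a union bound over at most $|\mathcal F|T^4$ tuples. With probability at least $1-1/T$, every tuple satisfies
$$Z(I,g,\epsilon,\lambda)\le\sum_{\text{probes }t\in I}(d_t-\epsilon)_+\le\frac1{4\epsilon}\sum_{\text{probes }t\in I}(d_t)_+^2 .$$

On this event the test can fire only if the sum of $(d_t)_+^2$ over audit steps exceeds $4\theta$. By (10), that sum has mean at most $L\,\mathbb ED$. By Markov's inequality and (11), the test fires with probability at most
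$$\frac1T+\frac{6c_0L^3R_*^2}{R^2}\le\frac18+\frac1{15}<\frac14 .\qquad∎$$

### C.2 Proof of Lemma C.2

Let $C=10^7$. Let $\tau$ be the first time at which the sum of $e_t$ over audit steps reaches $CL^2\bar R$, or $T$ if this never happens. It is a stopping time for $(\mathcal G_t)$.

The coin is fair and $e_t$ is $\mathcal G_{t-1}$-measurable. So, up to $\tau$, the sum of $e_t$ over learning steps has the same mean as the sum over audit steps, which is at most $CL^2\bar R+1$. Given the coins, the number of learning steps up to $\tau$ is a stopping time for the copy. By Lemma B.2(a), these steps have regret $O(L^2\bar R)$. By (10), the audit steps up to $\tau$ have regret $O(L^3\bar R)$.

It remains to show that if the threshold is reached, the test has fired by time $\tau$ except with probability $2/T$. The steps after $\tau$ then add at most $2$ to the expected regret of the epoch.

Condition on $\mathcal G_T$, and assume that the threshold is reached. The estimates, the audit steps and $\tau$ are now fixed. The variables $U_J$, the draws $\tilde a_t$ and the potential losses of the audit steps remain independent, with their original laws.

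**Finding a scale.** Call an audit step $t\le\tau$ *$\epsilon$-marked* if it is flagged by $(g,\epsilon)$, where $g$ represents the $\epsilon$-segment containing $t$. The flagged action $a$ of such a step satisfies
$$m_{t,a}-\mu_{t,a}\ge4\epsilon.\tag{12}$$

Consider an audit step with $e_t>16\bar R/T$, and a best action $a^*$. Its error $m_{t,a^*}-\mu_{t,a^*}=\Delta_{t,a^*}+e_t$ lies in $(8\epsilon,16\epsilon]$ for some scale $\epsilon\ge\bar R/T$. Here we used $\bar R\ge\sqrt T$. The action $a^*$ satisfies both conditions for flagging, so the step is $\epsilon$-marked, and $e_t\le16\epsilon$.

The other audit steps contribute at most $16\bar R$ to the sum of $e_t$. Since there are at most $L$ scales, some $\epsilon\ge\bar R/T$ has at least $CL\bar R/(32\epsilon)$ marked steps. Fix this $\epsilon$.

**Forming windows.** Let $\eta=\min\{1,R_*/\Lambda\}$, let $\epsilon'$ be the largest scale not exceeding $\max\{\epsilon,\eta\}$, and set
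$$\lambda=\frac{\epsilon'}{64},\qquad n=\Big\lceil\frac{4KH}{\lambda\epsilon}\Big\rceil\le\frac{5KH}{\lambda\epsilon}.$$
Then $\lambda\ge\epsilon/64$ and $\lambda\ge(\eta+\epsilon)/256$.

Within each $\epsilon$-segment, split the marked steps into consecutive groups of $n$, called *windows*, and discard the remainder. The windows span disjoint time intervals. By (1), (9) and $\epsilon\ge\bar R/T$, the number of discarded steps is at most
$$N_\epsilon n\le\frac{1280KH}{\epsilon^2}\min\{\Gamma,1+V/\eta\}\le\frac{2560R_*^2}{T\epsilon^2}\le\frac{2560\bar R}\epsilon .$$

Let $\Lambda_w$ be the total variance of the flagged actions in window $w$. Call $w$ *good* if $\Lambda_w\le\epsilon n/(24\lambda)$. If $\epsilon'=\epsilon$, every window is good, because $\Lambda_w\le n$. Otherwise $\lambda\le\eta/64$, and the windows that are not good contain at most $24\lambda\Lambda/\epsilon\le\bar R/\epsilon$ steps. So the number $k$ of good windows satisfies
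$$k\ge\frac{CL\bar R}{64\,\epsilon n}.\tag{13}$$

**Evidence in a good window.** Take a marked step with flagged action $a$. Let $r$ be the residual that $a$ would produce, with mean $d$ and variance $\sigma^2$, and define
$$Y_t=\mathbb 1\{\tilde a_t=a\}\,(r-\epsilon-\lambda r^2).$$
We use $e^{-u+u^2}\le1-u+3u^2$ for $|u|\le1/4$, then $\mathbb Er^2\le d+\sigma^2$, and then (12) with $\lambda\le1/64$:
$$\mathbb Ee^{-\lambda(r-\epsilon-\lambda r^2)}\le e^{\lambda\epsilon-\lambda d+3\lambda^2(d+\sigma^2)}\le e^{-2\lambda\epsilon+3\lambda^2\sigma^2}\le1-\lambda\epsilon+6\lambda^2\sigma^2 .$$
Hence $\mathbb Ee^{-\lambda Y_t}\le\exp\big((-\lambda\epsilon+6\lambda^2\sigma^2)/K\big)$. By Fact 2.2 and a union bound, with probability at least $1-1/T$ every good window satisfies
$$\sum_{t\in w}Y_t-\frac H\lambda\ \ge\ \frac{\epsilon n-6\lambda\Lambda_w}K-\frac{2H}\lambda\ \ge\ \frac{\epsilon n}{4K}.\tag{14}$$

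**Covering the windows.** Let $J(w)$ be the smallest dyadic interval containing $w$, and let $q=\rho/(16\epsilon)\le1$. Call $w$ *covered* if $U_{J(w)}\le q$.

In a covered window, $U_t\le q$ and flagged actions have gap at most $16\epsilon$. So a flagged action is probed whenever it is drawn. The left side of (14) then equals $Z(I,g,\epsilon,\lambda)$, where $I$ is the interval spanned by $w$ and $g$ represents its segment. Each covered good window therefore adds at least $\omega=\epsilon^2n/(4K)$ to the left side of (3). Since $R^2\ge KHT$,
$$\omega\le\frac{5\epsilon H}{4\lambda}\le80H\le80\,\theta .$$

The interval spanned by $w$ contains the last point of the left half of $J(w)$. These spans are disjoint, so different windows have different intervals $J(w)$. The good windows are thus covered independently, each with probability $q$. By (13) and $\bar R\rho\ge K\theta$,
$$kq\ge\frac{CLK\theta}{1024\,\epsilon^2n}=\frac{CL\,\theta}{4096\,\omega}\ge8L .$$

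By the Chernoff bound, at least $kq/2$ good windows are covered, except with probability $e^{-kq/8}\le1/T$. When this and (14) both hold, the left side of (3) is at least $\omega kq/2\ge CL\theta/8192>\theta$. So the test has fired by time $\tau$. ∎
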